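\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}

\title{$k$-Clustering via Iterative Greedy Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-clustering problem asks for $k$ facilities in a metric space that minimize the sum, over all clients, of the $p$-th power of the distance to the closest chosen facility. Byrka, Guo, Hu, Li, Wan and Wang gave a $(\frac{3^p+1}{2}+\eps)$-approximation for every $p\ge1$. Their basic rounding opens $k$ facilities on average, and most of their proof goes into enforcing the budget.

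We give a short, self-contained proof of their theorem. The original proof and its successors first round the LP solution to a grid of constant width. We show that no such grid is needed: the cost of enforcing the budget is bounded by one explicit quantity, and a single greedy merging pass controls that quantity. The rounding then becomes a greedy descent on one potential function. We also show that the Li--Svensson reduction, which removes the last $O(1)$ facilities, works without its sparsification stage.

The resulting algorithm is deterministic, and its running time is $n^{(1/\eps)^{O(p)}}$ in place of $n^{(1/\eps)^{O(p^2)}}$. The same proof gives the known factor $\frac{11}{3}+\eps$ for Euclidean $k$-means.
\end{abstract}

\section{Introduction}

An instance of $k$-clustering consists of clients $C$ and candidate facilities $F$ in a common metric space, together with a budget $k$. At most $k$ facilities may be opened, and each client pays the $p$-th power of its distance to the closest open one. The cases $p=1$ and $p=2$ are $k$-median and $k$-means, two standard models in location theory and data analysis.

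Byrka, Guo, Hu, Li, Wan and Wang~\cite{BGH} proved that the problem can be approximated within $\frac{3^p+1}{2}+\eps$ for every $p\ge 1$. The purpose of this paper is to prove their theorem more simply. The only outside result we use is that linear programs can be solved in polynomial time. Section~\ref{sec:previous} recalls what is known, Section~\ref{sec:results} states the results, Section~\ref{sec:related} points to related methods, and Section~\ref{sec:overview} outlines the proof and says where each ingredient comes from.

\subsection{Previous results}\label{sec:previous}

Two relaxations of the budget recur in the literature. A \emph{Lagrangian multiplier preserving} (LMP) algorithm in effect meets the budget in expectation. A \emph{pseudo-approximation} exceeds it by an additive constant.

\paragraph{$k$-median.}
Constant factors were obtained by LP rounding~\cite{CGTS}, by the primal-dual method~\cite{JV} and by local search~\cite{Arya}, and Jain et al.~\cite{JMMSV} gave an LMP $2$-approximation. Li and Svensson~\cite{LS} showed that a pseudo-approximation yields a true approximation with an arbitrarily small loss. The factor $2+\eps$ was first reached by Cohen-Addad et al.~\cite{CGLSS}. Since~\cite{BGH} appeared, preprints have given the factors $1.9999$~\cite{BGH2}, $1.95$~\cite{Buhai} and $1+2/e+\eps$~\cite{OpenAI}.

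\paragraph{$k$-means.}
For general metrics the factor went from $9+\eps$~\cite{ANSW} to $5.83$~\cite{CCG}, $5+\eps$~\cite{BGH} and $4.9+\eps$~\cite{Anand}. For Euclidean metrics, \cite{BGH} obtained the LMP factor $\frac{11}3$ and the true factor $4+\eps$. The latter was improved to $3+\ln2+\eps$ in~\cite{Anand} and to $\frac{11}{3}+\eps$ in~\cite{BGH2}.

\paragraph{Enforcing the budget in iterative rounding.}
The proof in~\cite{BGH} first makes all LP values multiples of a constant. This takes filtering, pipage rounding and a division of the clients into three types. Facilities are then opened in random batches by two different procedures, a $k$-center algorithm rounds what is left, and an extension of~\cite{LS} removes the surplus.

The work closest to ours is that of Byrka, Guo, Hu, Li, Shin, Vajanopath, Wan and Wang~\cite{BGH2}. They replace the batches by single, slightly biased steps, an idea that we adopt. They still need a constant lower bound on the nonzero assignment values in order to bound the effect of the bias, and they obtain it by a new dependent rounding. The manuscript~\cite{OpenAI}, which treats $p=1$ and gives a deterministic algorithm, also starts with a dependent rounding to a constant grid. Both papers finish with the reduction of~\cite{LS}.

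\paragraph{Hardness of approximation.}
In general metrics it is hard to beat $1+2/e$ for $k$-median and $1+8/e$ for $k$-means~\cite{JMS}.

\subsection{Our results}\label{sec:results}

We prove the main theorem of~\cite{BGH} in the following form.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and $0<\eps\le2^{-p}$. In every metric space, $k$-clustering with $p$-th powers of distances has a deterministic $(\frac{3^p+1}{2}+\eps)$-approximation algorithm with running time $n^{(1/\eps)^{O(p)}}$.
\end{theorem}

The algorithm in~\cite[Theorem~1.1]{BGH} has the same ratio, is randomized, and takes time $n^{(1/\eps)^{O(p^2)}}$. Setting $p=1$ and $p=2$ gives the two familiar cases.

\begin{corollary}
There are deterministic polynomial-time algorithms with ratio $2+\eps$ for $k$-median and with ratio $5+\eps$ for metric $k$-means.
\end{corollary}

The ratio comes from a single geometric inequality. Its Euclidean version gives the factor of~\cite{BGH2}, and in particular the $4+\eps$ of~\cite{BGH}.

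\begin{theorem}\label{thm:euclid}
For every fixed $\eps>0$, Euclidean $k$-means with a given set of candidate facilities has a deterministic polynomial-time $(\frac{11}{3}+\eps)$-approximation algorithm.
\end{theorem}

None of these ratios is new. The contribution is the proof.

\subsection{Further related work}\label{sec:related}

\paragraph{Greedy descent on a potential.}
Replacing a random choice by the choice that minimizes a potential is the method of pessimistic estimators~\cite{Raghavan}. Hajiaghayi, Mahdian and Mirrokni~\cite{HMM} use explicit client potentials in this way to round the facility location LP, which has no budget.

\paragraph{Removing extra facilities.}
Versions of the reduction in~\cite{LS} are given for $k$-means by Cohen-Addad, Esfandiari, Mirrokni and Narayanan~\cite{CEMN}, and for all $p$ in~\cite[Appendix~A]{BGH}.

\subsection{Overview of the techniques}\label{sec:overview}

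\paragraph{The rounding step.}
We represent the LP solution by tokens of mass $1/N$ lying on facilities. Here $N=|F|$, so it suffices to round every opening up. A step picks a token $h$, opens its facility, and deletes every token that has $h$ among its $N$ nearest tokens. On average over $h$, the step deletes mass $1$ and does not increase a certain estimate $\Phi$ of the final cost. The step, the estimate and the geometric inequality behind them are due to~\cite{BGH}. In our variant an opened facility receives no new tokens, and the analysis is a counting argument.

\paragraph{Keeping to the budget.}
We take three ideas from~\cite{BGH2}, which also works with tokens. A step that deletes much mass is split into smaller steps. Steps that delete more than unit mass get weight $1+\eta$ in the average. The number of open facilities plus the remaining mass is tracked through an exponential function.

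\paragraph{Paying for the bias without a grid.}
This is the main new point. Let $F_j$ be the set of tokens serving client $j$ and let $R_j$ be its radius. Deleting $i\in F_j$ costs $j$ at most $(3R_j)^p/N$, and costs nothing if the facility being opened is the one under $i$. If that facility carries mass $m_i$, only a $1-m_i$ fraction of the steps that delete $i$ can do harm. Hence the bias costs at most $3^p\eta W$ over the entire run, where
\[
W=\sum_{j\in C}R_j^p\cdot\frac1N\sum_{i\in F_j}(1-m_i).
\]
The number of steps that affect a client plays no role. It remains to bound $W$ by a constant times the LP value. If $R_j^p$ is much larger than the LP cost of $j$, then almost all of $F_j$ lies in a small ball around $j$. We pick disjoint small balls greedily, heaviest first, and collapse each to a point. Collapsing small balls is also one stage of the preprocessing in~\cite{BGH}. With our selection rule it is the only stage.

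\paragraph{Removing the surplus.}
Li and Svensson call an open facility \emph{determined} if some optimal facility is much closer to it than any other open facility is. When few facilities are undetermined, they find a good solution by enumeration. For the other case they first make the instance sparse. We instead charge the removal of an undetermined facility to what its own clients pay in the current and the optimal solution. This works in every instance.

\section{Preliminaries}

Let $d$ be the metric on $C\cup F$, let $n$ be the input size, and assume $k\ge1$. For $O\subseteq F$ put $\cost(O)=\sum_{j\in C}d^p(j,O)$, where $d(j,\emptyset)=\infty$. Let $\opt$ be the least cost of a set of at most $k$ facilities. We write $a_+=\max\{a,0\}$, and $O+i$ and $O-i$ for adding and removing an element. For a vector $v$ we write $v(U)=\sum_{i\in U}v_i$.\footnote{Real powers are treated as exact. They enter only the LP objective and the choice of minimizers, so polynomially many bits of precision suffice, at the price of a further factor $1+O(\eps)$.}

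Let $(x,y)$ be an optimal solution of the standard relaxation
\[
\min\Big\{\sum_{i\in F,\,j\in C}d^p(i,j)\,x_{ij}\ :\ \sum_{i}y_i\le k,\quad \sum_{i}x_{ij}=1\ \ \forall j,\quad 0\le x_{ij}\le y_i\le1\ \ \forall i,j\Big\},
\]
and let $L\le\opt$ be its value. If $L=0$, all clients sit on at most $k$ facilities, and we open those. So assume $L>0$.

Put $N=|F|$. We work with a set $T$ of \emph{tokens}, each lying on a facility. A token stands for its facility when we measure distances or open it. A set $U$ of tokens has \emph{mass} $\mu(U)=|U|/N$. The tokens on one facility form a \emph{stack}, and $m_i$ is the mass of the stack containing token $i$.

\begin{definition}[Configuration]
A \emph{configuration} consists of a token set $T$ with $\mu(T)\le k+1$ in which every stack has mass at most $1$, and of a set $F_j$ of exactly $N$ tokens for each client $j$. Its radii $R_j$, its \emph{cost} $V$ and its \emph{exposure} $W$ are
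\[
R_j=\max_{i\in F_j}d(i,j),\qquad
V=\frac1N\sum_{j\in C}\sum_{i\in F_j}d^p(i,j),\qquad
W=\frac1N\sum_{j\in C}\sum_{i\in F_j}(1-m_i)R_j^p .
\]
\end{definition}

The \emph{initial configuration} has $\lceil Ny_i\rceil$ tokens on each facility $i$, and $F_j$ consists of the $N$ tokens nearest to $j$. Rounding up adds mass at most $|F|/N=1$ and keeps the assignment $x$ feasible. So this is a configuration, and it has $V\le L$.

\paragraph{Organization.}
Section~\ref{sec:step} analyzes one rounding step, and Section~\ref{sec:merge} bounds the exposure. Section~\ref{sec:greedy} presents the greedy algorithm and counts its facilities. Section~\ref{sec:cost} bounds its cost and derives the theorems, using the reduction proved in Appendix~\ref{sec:reduction}. In Sections~\ref{sec:merge}--\ref{sec:cost} we assume $0<\eps\le\frac1{12}$, and we rescale $\eps$ at the very end.

\section{Generic rounding step for $k$-clustering}\label{sec:step}

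Throughout the paper, $\alpha=\frac{3^p+1}{2}$ for general metrics and $\alpha=\frac{11}3$ for Euclidean metrics with $p=2$. Apart from the bounds $(3/2)^p\le\alpha\le3^p$, we need only the following property of $\alpha$. It is a form of the condition in~\cite[Theorem~3.1]{BGH}, and we prove it in Sections~\ref{sec:general} and~\ref{sec:euclid}.

\begin{lemma}\label{lem:pairs}
Let $j$ be a client, let $S$ be a set of tokens, and write $d_i=d(i,j)$. Then
\begin{equation}\label{eq:pairs}
\sum_{i\in S}\sum_{i'\in S}\Big(\big(d_i+d(i,i')\big)^p-\alpha d_i^p\Big)_+\ \le\ (\alpha-1)\,|S|\sum_{i\in S}d_i^p .
\end{equation}
\end{lemma}

\subsection{States and steps}

Fix a configuration. A \emph{state} is a pair $(O,A)$, where $O\subseteq F$ is the set of open facilities and $A\subseteq T$ is a union of stacks. The tokens in $A$ are \emph{alive}.

\begin{definition}[Neighborhoods]
For $i\in A$, let $B_i$ consist of the $\min\{N,|A|\}$ alive tokens nearest to $i$. Ties are broken in favor of the stack of $i$, and otherwise by a fixed order. For $h\in A$, let $D_h=\{i\in A:h\in B_i\}$.
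\end{definition}

The set $B_i$ contains the stack of $i$ and depends only on that stack. Hence $D_h$ is a union of stacks, and it contains $h$.

For a client $j$ put $b_j(O)=\min\{d(j,O),3R_j\}^p$. In the state $(O,A)$, the \emph{price} for $j$ of a token $i\in F_j$ is $\min\{b_j(O),\alpha d^p(i,j)\}$ if $i$ is alive, and $b_j(O)$ otherwise. Let $\Phi_j(O,A)$ be the average of these $N$ prices, and let $\Phi=\sum_j\Phi_j$. Opening a facility raises no price, and deleting a token lowers none. Note that
\begin{equation}\label{eq:ends}
\Phi(\emptyset,T)\le\alpha V\qquad\text{and}\qquad\Phi(O,\emptyset)=\sum_{j\in C}b_j(O).
\end{equation}

\subsection{Analysis of one step}

\begin{lemma}\label{lem:average}
Every state satisfies $\displaystyle\sum_{h\in A}\big(\Phi(O+h,A\setminus D_h)-\Phi(O,A)\big)\le0$.
\end{lemma}

\begin{proof}
We prove the inequality for the total price $N\Phi_j$ of one client $j$. Write $b=b_j(O)$ and $d_i=d(i,j)$, and let
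\[
S=\{i\in F_j\cap A:\alpha d_i^p<b\},\qquad s=|S|,\qquad v=\sum_{i\in S}d_i^p .
\]
The current total price is $\alpha v+(N-s)b$. Opening $h$ replaces $b$ by $\min\{b,d_h^p\}$.

First consider the steps with $h\in S$. After such a step every price is at most $d_h^p$. So together these steps contribute at most
\begin{equation}\label{eq:inside}
Nv-s\big(\alpha v+(N-s)b\big)\ =\ -(\alpha-1)Nv-(N-s)(sb-\alpha v).
\end{equation}

Now consider the steps with $h\in A\setminus S$. The price of $i$ can rise only if $i\in S$ and $h\in B_i$, and in that case it changes by $\min\{b,d_h^p\}-\alpha d_i^p$. Fix $i\in S$. Since $|B_i|\le N$, we have $|B_i\setminus S|\le(N-s)+|S\setminus B_i|$. We can therefore match all but at most $N-s$ of the tokens $h\in B_i\setminus S$ to distinct tokens $i'\in S\setminus B_i$.
\begin{itemize}
\item For an unmatched $h$, the change is at most $b-\alpha d_i^p$, which is a positive number.
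\item If $h$ is matched to $i'$, then $d(i,h)\le d(i,i')$, because $i'$ is alive and lies outside $B_i$. The change is at most $\big((d_i+d(i,i'))^p-\alpha d_i^p\big)_+$.
\end{itemize}
Summing over $i\in S$ and using~\eqref{eq:pairs}, these steps contribute at most
\begin{equation}\label{eq:outside}
(N-s)(sb-\alpha v)+(\alpha-1)sv .
\end{equation}
The sum of~\eqref{eq:inside} and~\eqref{eq:outside} is $-(\alpha-1)(N-s)v\le0$.
\end{proof}

\subsection{General metrics}\label{sec:general}

\begin{proof}[Proof of Lemma~\ref{lem:pairs} for $\alpha=\frac{3^p+1}{2}$]
The triangle inequality and convexity give
\[
\big(d_i+d(i,i')\big)^p\le(2d_i+d_{i'})^p\le3^{p-1}(2d_i^p+d_{i'}^p).
\]
As $\alpha\le2\cdot3^{p-1}$, the summand in~\eqref{eq:pairs} is at most $(2\cdot3^{p-1}-\alpha)d_i^p+3^{p-1}d_{i'}^p$. The two coefficients add up to $3^p-\alpha=\alpha-1$.
\end{proof}

\subsection{Euclidean $k$-means}\label{sec:euclid}

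\begin{proof}[Proof of Lemma~\ref{lem:pairs} for Euclidean metrics, $p=2$ and $\alpha=\frac{11}3$]
Fix $i,i'$, put $w=d(i,i')$, and let $q(a)=(a+w)^2-\frac{11}3a^2$. This function is concave, with maximum $\frac{11}8w^2$ at $a=\frac38w$. Since $\frac{d_i+d_{i'}}2\ge\frac w2\ge\frac38w$, we also have
\[
q(d_i)+q(d_{i'})\le2q\big(\tfrac{d_i+d_{i'}}2\big)\le2q\big(\tfrac w2\big)=\tfrac83w^2 .
\]
So $q(d_i)_++q(d_{i'})_+\le\frac83w^2$, whatever the signs. Let $z_i$ be the vector from $j$ to $i$. The left side of~\eqref{eq:pairs} is then at most
\[
\frac43\sum_{i,i'\in S}\|z_i-z_{i'}\|^2=\frac83\Big(|S|\sum_{i\in S}d_i^2-\Big\|\sum_{i\in S}z_i\Big\|^2\Big)\le(\alpha-1)|S|\sum_{i\in S}d_i^2.\qedhere
\]
\end{proof}

\section{Making the exposure of the LP solution small}\label{sec:merge}

\begin{lemma}\label{lem:merge}
A configuration with $V\le(1+24\eps)^pL$ and $W\le2(2/\eps)^pL$ can be computed in polynomial time.
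\end{lemma}

We start from the initial configuration and move some tokens, keeping the sets $F_j$ unchanged. In this section $d$ and $R_j$ refer to the initial positions. In particular, tokens outside $F_j$ are at distance at least $R_j$ from $j$. The \emph{core} of a client $j$ is
\[
K_j=\{i\in T:d(i,j)<\eps R_j\}\subseteq F_j .
\]

\begin{algorithm}[H]
\caption{Merging}\label{alg:merge}
scan the nonempty cores from largest to smallest cardinality, and select each one that is disjoint from all cores selected before it\;
\ForEach{selected core $K$}{
move all of $K$ to the facility of a token $i\in K$ that minimizes $\sum_{j:\,K\subseteq F_j}d^p(i,j)$\;
}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
A core is a union of stacks and has at most $N$ tokens. So each selected core becomes one stack of mass at most $1$, and Algorithm~\ref{alg:merge} produces a configuration. Both bounds rest on one observation:
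\begin{equation}\label{eq:diam}
\text{a core that meets $F_j$ has diameter at most $6\eps R_j$.}
\end{equation}
Indeed, suppose that $K_\ell$ meets $F_j$, so that $d(\ell,j)\le\eps R_\ell+R_j$. The $N$ tokens of $F_j$ are within distance $d(\ell,j)+R_j$ of $\ell$. Hence $R_\ell\le\eps R_\ell+2R_j$, so $R_\ell\le3R_j$, and $K_\ell$ has diameter at most $2\eps R_\ell\le6\eps R_j$.

\emph{Cost.} Let $K$ be a selected core. By the choice of its new position, the total that the clients with $K\subseteq F_j$ pay for the tokens of $K$ does not increase. If $K$ has tokens both inside and outside $F_j$, then by~\eqref{eq:diam} all of $K$ lies at distance between $(1-6\eps)R_j$ and $(1+6\eps)R_j$ from $j$. The move then stretches the distances to $j$ by a factor of at most $\frac{1+6\eps}{1-6\eps}\le1+24\eps$. This gives the bound on $V$.

\emph{Exposure.} Put $u_j=1-\mu(K_j)$. A fraction $u_j$ of $F_j$ was at distance at least $\eps R_j$ from $j$, so
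\[
\sum_{j\in C}u_j(\eps R_j)^p\le L .
\]
We claim that after the moves, $\frac1N\sum_{i\in F_j}(1-m_i)\le2u_j$. This is clear if $K_j=\emptyset$. Otherwise $K_j$ meets a selected core $K$ with $|K|\ge|K_j|$, possibly itself. By~\eqref{eq:diam}, all of $K$ was within distance $7\eps R_j<R_j$ of $j$, so $K\subseteq F_j$. The tokens of $K$ now have $1-m_i\le u_j$, and the other tokens form a fraction at most $u_j$ of $F_j$. This proves the claim.

Finally, by~\eqref{eq:diam} the new radius of $F_j$ is at most $(1+6\eps)R_j\le2R_j$. Therefore $W\le\sum_j2u_j(2R_j)^p\le2(2/\eps)^pL$.
\end{proof}

\section{Greedy rounding algorithm with $k+O_{\eps,p}(1)$ open facilities}\label{sec:greedy}

From now on all notation refers to the configuration of Lemma~\ref{lem:merge}. Set
\[
M=\big\lceil(6/\eps)^{p+1}\big\rceil,\qquad\eta=3/M,\qquad\beta=1/M^2 .
\]
This section and the next prove the following pseudo-approximation.

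\begin{theorem}\label{thm:pseudo}
In deterministic polynomial time one can find $O\subseteq F$ with $|O|\le k+M^3$ and $\cost(O)\le\alpha(1+26\eps)^pL$.
\end{theorem}

Give each token $i$ the \emph{reserve}
\[
r_i=\frac{1-m_i}{N}\sum_{j:\,i\in F_j}(3R_j)^p ,
\]
so that $r(T)=3^pW$. The potential of a state is a sum of three nonnegative terms:
\[
\Psi(O,A)=\Phi(O,A)+\eta\,r(A)+\Lambda(O,A),\qquad\text{where}\quad
\Lambda(O,A)=\eps L\,(1+\beta)^{|O|+\mu(A)-k-1}.
\]
By Lemma~\ref{lem:merge} we have $\eta\,r(T)\le\frac6M(6/\eps)^pL\le\eps L$. Together with~\eqref{eq:ends} and $\mu(T)\le k+1$, this gives
\begin{equation}\label{eq:start}
\Psi(\emptyset,T)\le\alpha(1+24\eps)^pL+2\eps L\le\alpha(1+26\eps)^pL .
\end{equation}

In a given state, we partition each $D_h$ into \emph{pieces}. We add its stacks one by one to the current piece, and close the piece as soon as its mass exceeds $M-1$. Every piece is a nonempty union of stacks and has mass at most $M$. All pieces of $D_h$, except possibly the last, have mass greater than $M-1$.

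\medskip
\begin{algorithm}[H]
\caption{Iterative Greedy Rounding}\label{alg:greedy}
$(O,A)\gets(\emptyset,T)$\;
\While{$|A|\ge N$}{
choose $h\in A$ and a piece $P$ of $D_h$ that minimize $\Psi(O+h,A\setminus P)$\;
$(O,A)\gets(O+h,A\setminus P)$\;
}
\If{$A\neq\emptyset$}{
choose $h\in A$ that minimizes $\Phi(O+h,\emptyset)$, and let $(O,A)\gets(O+h,\emptyset)$\;
}
\Return{$O$}\;
\end{algorithm}
\medskip

Each iteration deletes at least one stack and compares at most $|T|\cdot|F|$ choices, so the algorithm runs in polynomial time.

\subsection{The potential does not increase}

\begin{lemma}\label{lem:descent}
If $|A|\ge N$, then some $h\in A$ and some piece $P$ of $D_h$ satisfy $\Psi(O+h,A\setminus P)\le\Psi(O,A)$.
\end{lemma}

\begin{proof}
Give the choice $(h,P)$ weight $\rho_P=1$ if $\mu(P)\le1$, and weight $\rho_P=1+\eta$ otherwise. We show that the weighted sum of the changes in $\Psi$, over all choices, is at most $0$. Note that $|B_i|=N$ for all $i\in A$, so each alive token lies in exactly $N$ of the sets $D_h$.

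\emph{The terms $\Phi+\eta\,r(A)$.} The choice $(h,P)$ changes $\Phi$ by $-g_h+\sum_{i\in P}\pi_{hi}$, where
\[
g_h=\Phi(O,A)-\Phi(O+h,A)\ge0,\qquad
\pi_{hi}=\frac1N\sum_{j:\,i\in F_j}\big(b_j(O+h)-\alpha d^p(i,j)\big)_+\ge0 .
\]
Each $D_h$ has at least one piece, and $1\le\rho_P\le1+\eta$. Hence the weighted sum of the changes in $\Phi+\eta\,r(A)$ is at most
\[
\sum_{h\in A}\Big(-g_h+\sum_{i\in D_h}\big((1+\eta)\pi_{hi}-\eta r_i\big)\Big)
=\sum_{h\in A}\Big(-g_h+\sum_{i\in D_h}\pi_{hi}\Big)+\eta\sum_{i\in A}\Big(\sum_{h\in B_i}\pi_{hi}-Nr_i\Big).
\]
The first sum on the right is at most $0$ by Lemma~\ref{lem:average}. For the second, fix $i\in A$. If $h$ is in the stack of $i$, then $b_j(O+h)\le d^p(i,j)$ for all $j$, so $\pi_{hi}=0$. Each of the other $N(1-m_i)$ tokens $h\in B_i$ has $\pi_{hi}\le\frac1N\sum_{j:\,i\in F_j}(3R_j)^p$. Thus $\sum_{h\in B_i}\pi_{hi}\le Nr_i$, and the second sum is at most $0$ as well.

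\emph{The term $\Lambda$.} A choice with $\mu(P)=a$ changes $\Lambda$ by at most $\Lambda(O,A)\cdot\big((1+\beta)^{1-a}-1\big)$. We claim that
\begin{equation}\label{eq:piece}
\rho_P\big((1+\beta)^{1-a}-1\big)\le
\begin{cases}
\beta(1-a)&\text{for every piece},\\
-\beta a&\text{if }a>M-1.
\end{cases}
\end{equation}
For $a\le1$ this is Bernoulli's inequality. For $1<a\le M$, we use $(1+\beta)^a\ge1+\beta a$ and $\beta a\le1/M$ to bound the left side by
\[
-(1+\eta)\,\frac{\beta(a-1)}{1+\beta a}\ \le\ -\frac{M+3}{M+1}\,\beta(a-1)\ =\ \beta(1-a)-\beta\,\frac{2(a-1)}{M+1}.
\]
The last fraction is positive, and it is at least $1$ when $a>M-1$, because $M\ge5$. This proves~\eqref{eq:piece}.

At most one piece of $D_h$ has mass at most $M-1$. So the left sides of~\eqref{eq:piece}, summed over the pieces of $D_h$, give at most $\beta(1-\mu(D_h))$. These bounds add up to $0$, since $\sum_{h\in A}\mu(D_h)=|A|$.
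\end{proof}

\subsection{Counting the open facilities}

By Lemma~\ref{lem:descent} and~\eqref{eq:start}, the state at the end of the while loop satisfies
\begin{equation}\label{eq:end}
\Phi(O,A)+\Lambda(O,A)\le\alpha(1+26\eps)^pL .
\end{equation}
Bernoulli's inequality, $\alpha\le3^p$ and $\eps\le\frac1{12}$ now give
\[
1+\beta(|O|-k-1)\le(1+\beta)^{|O|-k-1}\le\frac{\Lambda(O,A)}{\eps L}\le\frac{12^p}{\eps}\le M .
\]
Thus $|O|\le k+1+M^3-M^2$. At most one facility is opened after the loop, so the output has at most $k+M^3$ facilities.

\section{Analysis of the connection cost}\label{sec:cost}

We first check, by the argument of~\cite{BGH}, that the cap $3R_j$ in the definition of $b_j$ is harmless.

\begin{lemma}\label{lem:backup}
The output $O$ of Algorithm~\ref{alg:greedy} satisfies $d(j,O)\le3R_j$ for every client $j$.
\end{lemma}

\begin{proof}
Whenever a token $i$ is deleted, some $h\in B_i$ is opened. This includes the step after the loop, where $B_i=A$. Consider the first step that deletes a token $i\in F_j$. Just before it, all $N$ tokens of $F_j$ are alive and within distance $2R_j$ of $i$. So $d(i,h)\le2R_j$, and $d(j,h)\le3R_j$.
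\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
Only the cost remains to be bounded. If $0<|A|<N$ after the loop, then $D_h=A$ for all $h\in A$, so by Lemma~\ref{lem:average} the last step does not increase $\Phi$. By~\eqref{eq:end}, the output therefore satisfies $\Phi(O,\emptyset)\le\alpha(1+26\eps)^pL$. By~\eqref{eq:ends} and Lemma~\ref{lem:backup}, $\Phi(O,\emptyset)=\cost(O)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:euclid}]
Apply Theorem~\ref{thm:reduction} with $c=M^3$ to the set given by Theorem~\ref{thm:pseudo}. Since $L\le\opt$ and $(3/2)^p\le\alpha\le3^p$, we get at most $k$ facilities of cost at most $(\alpha+2^{\kappa p}\eps)\,\opt$, for an absolute constant $\kappa\ge4$. The running time is $n^{O(21^pM^3/\eps)}=n^{(1/\eps)^{O(p)}}$.

For a target error $\eps_0\le2^{-p}$, take $\eps=2^{-\kappa p}\eps_0$. Then $\eps_0^{\kappa+1}\le\eps\le\frac1{12}$, so the ratio is $\alpha+\eps_0$ and the running time is $n^{(1/\eps_0)^{O(p)}}$.
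\end{proof}

\begin{thebibliography}{99}

\bibitem{ANSW} S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. \emph{SIAM J. Comput.}, 49(4), 2020.

\bibitem{Anand} A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, A.~Sharma, and E.~van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

\bibitem{Arya} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.}, 33(3), 2004.

\bibitem{Buhai} R.-D.~Buhai, V.~Cohen-Addad, H.~Fleischmann, A.~Gupta, A.~Jub\'es Monforte, M.~R.~Pittu, M.~Stouras, O.~Svensson, and L.~Vogl. A better-than-2 approximation for $k$-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.

\bibitem{BGH} J.~Byrka, Y.~Guo, Y.~Hu, S.~Li, C.~Wan, and Z.~Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

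\bibitem{BGH2} J.~Byrka, Y.~Guo, Y.~S.~Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan, and Z.~Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

\bibitem{CCG} M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, and E.~van Wijland. An improved greedy approximation for (metric) $k$-means. In \emph{FOCS}, 2025. arXiv:2605.29165.

\bibitem{CGTS} M.~Charikar, S.~Guha, \'E.~Tardos, and D.~B.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{J. Comput. Syst. Sci.}, 65(1), 2002.

\bibitem{CEMN} V.~Cohen-Addad, H.~Esfandiari, V.~Mirrokni, and S.~Narayanan. Improved approximations for Euclidean $k$-means and $k$-median, via nested quasi-independent sets. In \emph{STOC}, 2022. arXiv:2204.04828.

\bibitem{CGLSS} V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn, and O.~Svensson. A $(2+\eps)$-approximation algorithm for metric $k$-median. In \emph{STOC}, 2025. arXiv:2503.10972.

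\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian, and V.~Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

\bibitem{JMMSV} K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi, and V.~V.~Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. \emph{J. ACM}, 50(6), 2003.

\bibitem{JMS} K.~Jain, M.~Mahdian, and A.~Saberi. A new greedy approach for facility location problems. In \emph{STOC}, 2002.

\bibitem{JV} K.~Jain and V.~V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.

\bibitem{LS} S.~Li and O.~Svensson. Approximating $k$-median via pseudo-approximation. \emph{SIAM J. Comput.}, 45(2), 2016. arXiv:1211.0243.

\bibitem{OpenAI} OpenAI. The approximation threshold for metric $k$-median. Preprint, \texttt{github.com/openai/math}, 2026.

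\bibitem{Raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 37(2), 1988.

\end{thebibliography}

\appendix

\section{From $k+c$ facilities to $k$ facilities}\label{sec:reduction}

\begin{theorem}\label{thm:reduction}
Let $c\ge1$ and $0<\eps\le1$. Given a nonempty $O\subseteq F$ with $|O|\le k+c$, one can find, in deterministic time $n^{O(21^pc/\eps)}$, at most $k$ facilities of cost at most
\[
\max\big\{(3/2)^p\,\opt,\ \ \cost(O)+2\eps\,(\cost(O)+\opt)\big\}.
\]
\end{theorem}

The determined facilities and the enumeration below are those of Li and Svensson~\cite{LS}. The first case in the proof of Lemma~\ref{lem:dichotomy} replaces their reduction to sparse instances.

\subsection{Closing a facility or enumerating}

Let $t=\lceil21^pc/\eps\rceil$ and suppose $|O|>k$. Consider all pairs $Q\subseteq O$, $X\subseteq F$ with $|O\setminus Q|\le t$ and $|Q|+|X|\le k$. Each has $|X|<|O\setminus Q|\le t$, so there are $n^{O(t)}$ pairs. For each pair we form a \emph{candidate} with at most $k$ facilities. If $Q=\emptyset$, the candidate is $X$. Otherwise, partition the clients into sets $C_i$, $i\in Q$, according to their nearest facility in $Q$. Choose $f_i\in F$ to minimize $\sum_{j\in C_i}d^p(j,X+f_i)$, and let the candidate be $X\cup\{f_i:i\in Q\}$.

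\begin{lemma}\label{lem:dichotomy}
If $|O|>k$, then some candidate costs at most $(3/2)^p\,\opt$, or some $i\in O$ satisfies
\[
\cost(O-i)\le\cost(O)+\frac\eps c\,\big(\cost(O)+\opt\big).
\]
\end{lemma}

\begin{proof}
Let $O^*$ be an optimal solution. For $i\in O$, let $\ell_i=d(i,O-i)$ and let $i^*$ be a facility of $O^*$ nearest to $i$. Call $i$ \emph{determined} if $d(i,i^*)<\ell_i/10$, and let $Q$ be the set of determined facilities.

\emph{Case 1: $|O\setminus Q|>t$.} Assign each client to one nearest facility in $O$. If $j$ is assigned to $i\notin Q$, then $\ell_i\le10\,d(i,O^*)\le10\,(d(j,O)+d(j,O^*))$. Therefore
\[
d^p(j,O-i)\le\big(d(j,O)+\ell_i\big)^p\le21^p\big(d^p(j,O)+d^p(j,O^*)\big).
\]
Closing $i$ affects only the clients assigned to $i$, so
\[
\sum_{i\in O\setminus Q}\big(\cost(O-i)-\cost(O)\big)\le21^p\big(\cost(O)+\opt\big).
\]
The sum has more than $t\ge21^pc/\eps$ terms, and the smallest one gives the required $i$.

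\emph{Case 2: $|O\setminus Q|\le t$.} Distinct $i,h\in Q$ have $\ell_i,\ell_h\le d(i,h)$, so $d(i,i^*)+d(h,h^*)<d(i,h)$ and $i^*\ne h^*$. Hence $X=O^*\setminus\{i^*:i\in Q\}$ satisfies $|Q|+|X|\le k$, and the pair $(Q,X)$ is enumerated. If $Q=\emptyset$, its candidate is $O^*$. Otherwise, by the choice of the $f_i$, its candidate costs at most $\sum_{i\in Q}\sum_{j\in C_i}d^p(j,X+i^*)$.

It suffices to show that $d(j,X+i^*)\le\frac32d(j,O^*)$ for $j\in C_i$. This is immediate unless the facility of $O^*$ nearest to $j$ is $h^*$ for some $h\in Q-i$. In that case $d(j,i)\le d(j,h)$, so $\ell_i,\ell_h\le d(i,h)\le2d(j,h)$. It follows that
\[
d(j,i^*)\le d(j,i)+\tfrac1{10}\ell_i\le\tfrac65d(j,h)
\qquad\text{and}\qquad
d(j,h^*)\ge d(j,h)-\tfrac1{10}\ell_h\ge\tfrac45d(j,h).
\]
Thus $d(j,i^*)\le\frac32d(j,h^*)$.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
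While $|O|>k$, record all candidates for $O$, and then close the facility whose removal increases the cost least. Return the cheapest of the recorded candidates and the final set. There are at most $c$ rounds, each taking time $n^{O(t)}$.

Suppose that no recorded candidate costs at most $(3/2)^p\,\opt$. By Lemma~\ref{lem:dichotomy}, each round then multiplies $\cost(O)+\opt$ by at most $1+\eps/c$. Over all rounds the factor is at most $e^\eps\le1+2\eps$, which gives the stated bound.
\end{proof}

\end{document}
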